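# A direct method for estimating a causal ordering in a linear acyclic model with dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

DirectLiNGAM orders the $p$ variables of a linear acyclic model in $p-1$ steps when the errors are independent and non-Gaussian. Known extensions to dependent errors need non-degeneracy conditions on higher moments, or assume that exogenous variables can be detected. In this paper, we replace independence by a sign symmetry, which allows arbitrary dependence among the magnitudes of the errors, and non-Gaussianity by non-ellipticity. Only finite variances are needed. We prove that a reflection test detects exactly the exogenous variables, unless a standardized connection strength is the tangent of a rational multiple of $\pi$ or one of six further numbers. We determine exactly which variables can deceive the test. The resulting algorithm takes $p-1$ steps and remains correct in every model covered by DirectLiNGAM. We also prove a dimension-free bound on the margin of the test, a sample size bound, and a version for heteroscedastic errors.

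## 1 Introduction

When experiments are not available, causal relations have to be inferred from observations. Linear acyclic models are a standard tool for this purpose, but covariances alone do not determine their causal ordering.

In [1], the ordering was shown to be identifiable when the errors are independent and non-Gaussian. This model is called LiNGAM. In [2], a direct method was proposed: find a variable that is independent of its regression residuals, regress it out, and repeat. The correlation-faithfulness assumed in [2] was later removed in [3].

Independence fails as soon as the errors share a fluctuating scale, and these methods can then reverse an edge even with infinite data [4]. Recent work therefore allows dependent errors [4, 5, 6]. However, it does not keep the main strength of the LiNGAM theorem, which covers *every* error distribution apart from an evidently degenerate family.

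In this paper, we prove a theorem of that kind for dependent errors. The degenerate family is the elliptical one. A few connection strengths must also be excluded, but they are explicit and do not depend on the error distribution. They arise from finite reflection groups.

Section 2 reviews the model and earlier results, and Section 3 presents the method. We study its stability in Section 4 and the sharpness of its assumptions in Section 5. Section 6 treats heteroscedastic errors, and Section 7 concludes.

## 2 Background

### 2.1 A linear acyclic model

We consider
$$\mathbf x=\mathbf B\mathbf x+\mathbf e,\qquad\text{equivalently}\qquad \mathbf x=\mathbf A\mathbf e,\quad \mathbf A=(\mathbf I-\mathbf B)^{-1}.\tag{1}$$
The graph with an edge $k\to j$ whenever $b_{jk}\ne0$ is acyclic. The errors $e_i$ are uncorrelated, with zero means and finite variances $\sigma_i^2>0$. We write $z_i=e_i/\sigma_i$. A variable without parents is *exogenous*. The *standardized strength* of an edge $k\to j$ is
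$$\beta_{jk}=|b_{jk}|\,\sigma_k/\sigma_j.$$

Call an edge *basic* if it is the only directed path between its endpoints. Every non-exogenous variable receives a basic edge, namely the one from its latest parent in a causal order. The *loading vector* of $x_j$ is the unit vector $u$ with $x_j/\mathrm{sd}(x_j)=u^T\mathbf z$. For a basic edge $k\to j$ we have $a_{jk}=b_{jk}$ and $a_{jj}=1$, so that
$$u_j\neq0,\qquad |u_k/u_j|=\beta_{jk}>0.\tag{2}$$
A pair of errors is *elliptical* if the law of $(z_k,z_j)$ is rotation invariant.

### 2.2 DirectLiNGAM and its extensions

Let $r_i^{(j)}=x_i-\frac{\mathrm{cov}(x_i,x_j)}{\mathrm{var}(x_j)}x_j$, and let $\mathbf r^{(j)}$ collect these residuals for $i\ne j$. In a LiNGAM, $x_j$ is exogenous exactly when it is independent of all its residuals [2, 3]. The proof in [3] uses the Darmois–Skitovich theorem [7]: if two linear forms in independent variables are independent, then each variable with a non-zero coefficient in both is Gaussian. Models with some Gaussian errors were treated in [8].

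The closest work to ours is by Mesters, Ribot, Seigal and Zwiernik [4]. They assume a one-sided mean independence of the errors and test whether $E[r_i^{(j)}\mid x_j]=0$. Unrestricted mixtures of dependent sources were studied in [5, 6, 9]. In particular, Mesters and Zwiernik [5] use moment tensors that are invariant under sign changes. Conditional symmetry of heteroscedastic noise was exploited in [10] through the score function.

### 2.3 Limits of the existing guarantees

Theorem 3.6 of [4] needs a moment of order at least three, and holds outside an algebraic set that couples $\mathbf B$ with the error moments. Theorem 3.14 of [4] takes it as an assumption (Assumption 3.12) that only exogenous variables pass the test. The identifiability result of [6] is also generic. Theorem 5.5 of [5] needs a diagonal moment or cumulant tensor with at most one zero on its diagonal. Theorem 5.10 of [5] needs pairwise distinct partial traces of a tensor, which fails for exchangeable errors.

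Thus these results do not tell us which matrices $\mathbf B$ can be recovered for all non-elliptical symmetric errors with dependent scales.

## 3 A direct method based on reflections

### 3.1 Identification of an exogenous variable based on symmetry

The idea is as follows. Changing the sign of an exogenous variable while keeping its residuals fixed is a symmetry of the data. If a non-exogenous variable has the same property, we obtain an additional reflection. The reflections then generate all rotations of some errors (Lemma 1), unless the loading vector belongs to a short list (Lemma 2).

A *contrast* $J$ assigns a real number to the law of a scalar random variable. We put $F(t)=J(t^T\mathbf z)$ and require $F$ to be finite and continuous on $\mathbb R^p$. Our two examples are
$$J_c(y)=|E\exp(\mathrm iy)|,\qquad J_4(y)=E\,y^4.$$
A function is *radial* if it depends only on $|t|$. We assume:

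**(A1)** $F$ is even in each coordinate.

**(A2)** For every basic edge $k\to j$, the restriction of $F$ to the $(k,j)$ coordinate plane is not radial.

These assumptions cover the following cases.

(a) *Independent errors, possibly skewed.* Here (A1) holds for $J_c$, and (A2) says that no basic edge joins two Gaussian errors. Indeed, suppose $F$ is radial on the plane, and let $\mathbf z'$ be an independent copy of $\mathbf z$. Then $z_k-z_k'$ and $z_j-z_j'$ are independent with a rotation invariant joint law. By the theorems of Maxwell and Cramér [7], $z_k$ and $z_j$ are Gaussian.

(b) *Sign-symmetric errors*, whose joint law is invariant under sign changes of coordinates. An example is $e_i=\rho_i\xi_i$, where the $\xi_i$ are independent and symmetric and the scale vector $(\rho_1,\dots,\rho_p)$ is independent of them with an *arbitrary* joint law. Here (A1) holds for $J_c$. The characteristic function is real and continuous, so it is constant on a circle whenever its modulus is. Hence (A2) says that no basic edge joins an elliptical pair.

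(c) *Mean independent errors, possibly skewed*, that is, $E[e_i\mid e_l,\,l\ne i]=0$ for all $i$, with finite fourth moments. Every fourth moment with an index that appears only once vanishes, so (A1) holds for $J_4$. Condition (A2) fails on an edge exactly when $Ez_k^4=Ez_j^4=3Ez_k^2z_j^2$.

**Definition 1 (reflective variable)** *A variable $x_j$ is reflective if $J(r+cx_j)=J(r-cx_j)$ for every real $c$ and every linear combination $r$ of its residuals.*

Let $d_1,\dots,d_p$ be the coordinate vectors. For $v\neq0$, let $s_v=\mathbf I-2vv^T/|v|^2$, and write $s_k=s_{d_k}$. If $u$ is the loading vector of $x_j$, the residuals span $\{t^T\mathbf z:t\perp u\}$. Therefore $x_j$ is reflective if and only if $F\circ s_u=F$.

We call an angle *rational* if it belongs to $\pi\mathbb Q$, and we write $\tau=(1+\sqrt5)/2$.

**Definition 2 (resonance)** *An edge is resonant if its standardized strength is the tangent of a rational angle or one of the numbers $2^{\pm1/2},\ \tau^{\pm1},\ \tau^{\pm2}$.*

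The next two lemmas use classical ideas: the generation of rotations by reflections [11, 12], and rational relations between cosines [13]. We include their proofs.

**Lemma 1** *Assume (A1). Let $u$ be a unit vector with support $S$ such that $F\circ s_u=F$. If $\arccos|u_k|$ is irrational for some $k\in S$, then $F$ is radial on the coordinate subspace $\mathbb R^S$.* □

**Proof** Let $R$ be the closed set of unit vectors $v$ with $F\circ s_v=F$. It contains $u$ and every $d_l$. Since $s_{gv}=gs_vg^{-1}$, it is preserved by every orthogonal $g$ with $F\circ g=F$.

(i) Suppose that $v,w\in R$ form an irrational angle $\theta$. The map $s_vs_w$ rotates their plane by $2\theta$, so the orbit of $v$ is dense in the unit circle of that plane. Hence the whole circle lies in $R$. In particular, this applies to $u$ and $d_k$.

(ii) Suppose that $R$ contains the unit sphere of a subspace $V\subset\mathbb R^S$ with $u\in V$ and $\dim V\ge2$. Let $l\in S$ with $d_l\notin V$. The linear function $v\mapsto v_l$ is not zero on $V$, so each of its level sets has measure zero in the sphere of $V$. Thus almost every $v$ in this sphere forms an irrational angle with $d_l$. By (i), the circles through $d_l$ and these $v$ lie in $R$. Their union is dense in the unit sphere of $V+\mathbb Rd_l$, which therefore lies in $R$.

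Repeating (ii), we find that $R$ contains the unit sphere of $\mathbb R^S$. Any two distinct vectors of equal length in $\mathbb R^S$ are exchanged by one of these reflections. ∎

**Lemma 2** *Let $u$ be a unit vector with at least two non-zero entries, and let every $\arccos|u_k|$ be rational. Then, up to order and signs, its non-zero entries form one of the patterns*
$$(\cos\theta,\sin\theta)\ \text{ with }\theta\text{ rational},\qquad \tfrac12(1,\sqrt2,1),\qquad \tfrac12(\tau^{-1},\tau,1),\qquad \tfrac12(1,1,1,1).\tag{3}$$
□

**Proof** Write each non-zero entry as $|u_k|=\cos(\pi a_k/m_k)$, with $0<a_k/m_k<1/2$ in lowest terms. Then $m_k\ge3$ and $4u_k^2=2+\zeta_k+\zeta_k^{-1}$, where $\zeta_k$ is a primitive $m_k$-th root of unity. Average the identity $\sum_k4u_k^2=4$ over the Galois group of a cyclotomic field containing all $\zeta_k$. The $\varphi(m)$ primitive $m$-th roots of unity sum to the Möbius function $\mu(m)$, so we obtain
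$$\sum_k h(m_k)=4,\qquad h(m)=2+2\mu(m)/\varphi(m).$$
We have $h(3)=1$ and $h(5)=3/2$. For every other $m\geq 3$, either $\mu(m)\ge0$ or $\varphi(m)\ge6$, so $h(m)\ge5/3$.

Hence there are at most four non-zero entries. Two entries give the first pattern. Four entries force all $m_k=3$, which gives the last pattern.

With three entries, some $m_k$ equals $3$ because $3\cdot\frac32>4$, and that entry is $1/2$. The other two values of $h$ sum to $3$, so a second $m_k$ equals $3$ or $5$. The second entry is then $1/2$ or $\tau^{\pm1}/2$. Since $|u|=1$ and $\tau^2+\tau^{-2}=3$, the third is $\sqrt2/2$ or $\tau^{\mp1}/2$ respectively. ∎

**Theorem 1** *Assume the model (1), (A1) and (A2).*

*(i) Every exogenous variable is reflective.*

*(ii) If a non-exogenous variable is reflective, its loading vector has one of the patterns (3).*

*(iii) If no basic edge is resonant, a variable is exogenous if and only if it is reflective. For $J=J_4$, it suffices to exclude the three strengths $1$ and $2^{\pm1/2}$.* □

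**Proof** (i) An exogenous $x_j$ has loading vector $d_j$, so (A1) applies.

(ii) Take a basic edge $k\to j$. By (2), both $k$ and $j$ belong to the support of $u$. By (A2) and Lemma 1, all the angles $\arccos|u_l|$ are rational. Lemma 2 gives the claim.

(iii) Every ratio of two entries of a pattern in (3) is a resonant value, so the first claim follows from (ii) and (2).

For $J_4$, the function $F$ is a trigonometric polynomial of degree at most four along every circle. If the rotation $s_us_l$ has order at least five, $F$ is therefore invariant under all rotations of the plane of $u$ and $d_l$. Step (ii) in the proof of Lemma 1 then contradicts (A2). Hence all $m_l\in\{3,4\}$, and all non-zero $u_l^2$ equal $1/4$ or $1/2$. ∎

No faithfulness is assumed. Note also that a variable with five or more non-zero loadings is never reflective, whatever the connection strengths are.

The next lemma is Lemma 2 of [2] in our setting.

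**Lemma 3** *If $x_j$ is exogenous, $\mathbf r^{(j)}$ follows the model (1) with errors $(e_i)_{i\ne j}$ and with row and column $j$ deleted from $\mathbf B$. This residual model inherits (A1), (A2) and the absence of resonant basic edges.* □

**Proof** Since $x_j=e_j$ and the errors are uncorrelated, $r_i^{(j)}=\sum_{k\ne j}a_{ik}e_k$. With $j$ placed first, $\mathbf I-\mathbf B$ is block triangular, so deleting row and column $j$ commutes with inversion. The new function $F$ is the restriction of the old one to $t_j=0$. No directed path passes through $j$, so each remaining edge keeps its strength and is basic exactly when it was before. ∎

### 3.2 The algorithm

The algorithm keeps the recursion of [2] and changes the selection rule.

---

Reflection algorithm

1. Start with an empty list $K$.
2. Repeat $p-1$ times:

   (a) Choose a reflective variable $x_j$. If some reflective variable is independent of its residual vector, choose such a variable.

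   (b) Append $j$ to $K$ and replace $\mathbf x$ by $\mathbf r^{(j)}$.
3. Append the last index. Obtain $\mathbf B$ by regressing each original variable on its predecessors in $K$.

---

**Theorem 2** *Assume the model (1), (A1) and (A2). Applied to the law of $\mathbf x$, the algorithm returns a causal order and the true $\mathbf B$ if (i) no basic edge is resonant, or (ii) the errors are independent. In case (i), every model (1) for the same law that satisfies (A1) has the same $\mathbf B$.* □

**Proof** By Lemma 3, it suffices to show that the chosen variable is exogenous. Step 3 is then correct because each error is uncorrelated with the preceding variables.

(i) By Theorem 1, any choice of a reflective variable is exogenous. Now take a second model satisfying (A1). By the proofs of Theorem 1(i) and Lemma 3, its causal order picks a reflective variable at every step. It is therefore also a causal order of the first model, and regression yields the same $\mathbf B$.

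(ii) An exogenous variable is reflective and independent of its residual vector, so the chosen $x_j$ is independent of $\mathbf r^{(j)}$. Suppose it receives a basic edge $k\to j$. For $l=k,j$, the form $u^T\mathbf z$ is independent of $z_l-u_lu^T\mathbf z$, and $z_l$ appears in both by (2). By the Darmois–Skitovich theorem, $z_k$ and $z_j$ are Gaussian, which contradicts (A2). ∎

Case (ii) is the argument of [3]. We include it to show that the algorithm loses none of the models covered in [2, 3].

### 3.3 A sample version and its computational complexity

For $J_c$ there is a statistic without tuning parameters. Split $2n$ independent observations into pairs, and run the algorithm on the $n$ differences. Let $y_1,\dots,y_n$ be the current residual vectors, $\widehat C$ their second-moment matrix, and $D_{ab}^2=(y_a-y_b)^T\widehat C^{-1}(y_a-y_b)$. In Step 2(a), choose the $j$ that minimizes
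$$T_j=\frac1{n^2}\sum_{a,b}\exp(-D_{ab}^2/2)\left\{1-\exp\left(-2y_{aj}y_{bj}/\widehat C_{jj}\right)\right\}.\tag{4}$$
This is a kernel two-sample statistic [14] comparing the data with their reflection. All steps together take $O(n^2p^2)$ operations for $n\ge p$.

**Corollary 1** *In case (i) of Theorem 2 with $J=J_c$, the rule (4) almost surely returns a causal order for all large $n$.*

**Proof** Let $\hat\psi$ be the empirical characteristic function of the vectors $\widehat C^{-1/2}y_a$. Let $\hat u=\widehat C^{1/2}d_j$, and let $\gamma$ be the standard Gaussian measure. Expanding the square gives
$$2T_j=\int|\hat\psi(t)-\hat\psi(s_{\hat u}t)|^2\,d\gamma(t).$$
Fix any sequence of correct earlier choices. The sample second moments converge almost surely, and empirical characteristic functions converge uniformly on compact sets. By bounded convergence and the rotation invariance of $\gamma$,
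$$2T_j\to\int\left\{F(t/\sqrt2)^2-F(s_ut/\sqrt2)^2\right\}^2d\gamma(t),$$
where $F$ and $u$ refer to the residual model. By Theorem 1, this limit vanishes exactly for exogenous variables. There are only finitely many sequences of choices. ∎

## 4 Stability and sample size

We now bound the amount by which a non-exogenous variable fails the test. Take $J=J_c$, so that $F$ is $1$-Lipschitz. Fix $L\ge1$, a variable $x_j$ with loading vector $u$, and a basic edge $k\to j$. Define
$$\Delta=\sup_{|t|\le L}|F(s_ut)-F(t)|.$$
We quantify (A2) by assuming that
$$|F(t^\circ)-F(t^*)|\ge\nu>0\quad\text{for some }t^\circ,t^*\text{ in the }(k,j)\text{ plane with }|t^\circ|=|t^*|\le L.\tag{5}$$

To quantify non-resonance, let $w_1\le w_2$ be the numbers $|u_k|,|u_j|$ in increasing order, and let $w_3=(1-w_1^2-w_2^2)^{1/2}$. Put
$$Q_M=\{\pi a/m:a\in\mathbb Z,\ 1\le m\le M\},\qquad M=\lceil20L/\nu\rceil.$$
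Let $\eta$ be the distance from $w=(w_1,w_2,w_3)$ to the set formed by

- the unit vectors with first entry zero,
- the vectors $(\cos\theta,\sin\theta,0)$ with $\theta\in Q_M$, and
- the permutations of the two triples in (3).

This set is a circle together with finitely many points. If the edge is not resonant, then $\eta>0$.

**Theorem 3** *Under (A1) and (5), there is an absolute constant $c_0>0$ such that*
$$\Delta\ \ge\ \frac{c_0\,\nu\,\eta}{\log^4(4L/\nu)}.$$
□

We use the Solovay–Kitaev theorem in the following form, obtained from [15, Section 3] through the double cover $SU(2)\to SO(3)$. *There are absolute constants $\varepsilon_0,C_0>0$ such that, if a subset of $SO(3)$ is closed under inversion and $\varepsilon_0$-dense in operator norm, then its products of length at most $C_0\log^4(2/\varepsilon)$ are $\varepsilon$-dense, for every $0<\varepsilon\le1$.* We also need an elementary fact about the circle.

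**Lemma 4** *Let $M\geq1$ be an integer, and let $\theta$ have distance at least $\alpha>0$ from $Q_M$. Then every angle is, modulo $2\pi$, within $\pi/M$ of $2l\theta$ for some integer $|l|\le\pi/\alpha$.* □

**Proof** Dirichlet's approximation theorem gives integers $a$ and $1\le m\le M$ with $\omega:=2|m\theta-\pi a|\le2\pi/M$. By hypothesis, $\omega\ge2m\alpha$. Every angle in $[-\pi,\pi]$ is within $\omega/2$ of $i\omega$ for some integer $|i|\le2\pi/\omega$. Take $l=\pm im$. ∎

**Proof of Theorem 3** We may assume $\eta>0$. Note that $\eta\le\sqrt2w_1\le1$. All implied constants below are absolute.

(i) *Reduction to three dimensions.* Define a linear map $\iota:\mathbb R^3\to\mathbb R^p$ with $\iota w=u$ as follows. It sends the first two coordinate vectors to $\pm d_k$ and $\pm d_j$ in the appropriate order. It sends the third to the normalized remaining part of $u$, or to zero if $w_3=0$. Then $G=F\circ\iota$ is $1$-Lipschitz and even in each coordinate, and it satisfies (5) in the $(1,2)$ plane. Moreover, $\iota s_w=s_u\iota$.

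From now on we work in $\mathbb R^3$. Say that an orthogonal map $g$ has *cost* at most $N$ if it is a product of coordinate sign changes and at most $N$ copies of $s_w$. By the triangle inequality, such a map satisfies
$$|G(gt)-G(t)|\le N\Delta\qquad(|t|\le L).\tag{6}$$

(ii) *The case $w_3<\eta/4$.* Write $w=\cos\theta\,d_1+\sin\theta\,y$, where $\theta=\arccos w_1$ and $y\perp d_1$ is a unit vector. Since $\sin\theta\ge1/\sqrt2$,
$$|y-d_2|\le\sqrt2\,y_3\le2w_3<\eta/2.$$
Hence $w$ is within $\eta/2$ of $(\cos\theta,\sin\theta,0)$, and $\theta$ has distance at least $\eta/2$ from $Q_M$. In particular, $\eta/2\le\pi/(2M)$.

The map $s_ws_1$ rotates the plane of $d_1$ and $y$ by $2\theta$. By Lemma 4, every unit vector in the $(1,2)$ plane is within $\eta/2+\pi/M<5/M$ of $gd_1$ for some $g$ of cost at most $2\pi/\eta$. Compare the values of $G$ at both points of (5) with $G(|t^\circ|d_1)$. By (6),
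$$\nu\le4\pi\Delta/\eta+10L/M,$$
so that $\Delta\ge\nu\eta/(8\pi)$.

(iii) *The case $w_3\ge\eta/4$: a cheap reflection near an axis.* Now all entries of $w$ are at least $\eta/4$. Let $\rho\in(0,1/4)$ be an absolute constant, to be fixed in (iv). We claim that there are a unit vector $v$ and numbers $N\geq1$, $\lambda>0$ such that
$$s_v\text{ has cost at most }N,\qquad\text{two entries of }v\text{ lie in }[\lambda,\rho],\qquad N/\lambda=O(1/\eta).\tag{7}$$
If two entries of $w$ are at most $\rho$, take $v=w$, $N=1$ and $\lambda=\eta/4$.

Otherwise, put $\theta_i=\arccos w_i$ and $Q=Q_{M_0}$ with $M_0=\lceil4\pi/\rho\rceil$. Since $Q\cap[0,\pi/2]$ is finite, we can choose $\kappa\in(0,\rho]$, depending only on $\rho$, with two properties. First, distinct points of $Q$ are more than $4\kappa$ apart. Second, any three angles $\theta_i'\in Q\cap[0,\pi/2]$ with $|\sum_i\cos^2\theta_i'-1|\le3\kappa$ satisfy $\sum_i\cos^2\theta_i'=1$.

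We show that there is an index $i$ such that $\theta_i$ has distance at least $\kappa\eta/2$ from $Q$ and the other two entries of $w$ exceed $\kappa$.

- Suppose some $w_i\le\kappa$. The other two entries exceed $\rho$, and $\pi/2-\theta_i\in[\eta/4,2\kappa]$. Thus $\pi/2$ is the point of $Q$ nearest to $\theta_i$, and this index works.
- Suppose all entries exceed $\kappa$, and every $\theta_i$ is within $\kappa\eta/2$ of some $\theta_i'\in Q\cap[0,\pi/2]$. Then $w'=(\cos\theta_i')_i$ is a unit vector with positive entries. By Lemma 2 it is a permutation of a triple in (3). But $|w-w'|<\eta$, a contradiction.

Let $y$ be the normalized projection of $w$ on $d_i^\perp$. Its two non-zero entries lie in $[\kappa,1]$. Apply Lemma 4 with $M_0$ and the target angle $3\rho/4$. It gives a power $g$ of $s_ws_i$, of cost $O(1/\eta)$, such that
$$v:=gd_i=\cos\psi\,d_i+\sin\psi\,y,\qquad\psi\in[\rho/2,\rho].$$
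Since $s_v=gs_ig^{-1}$, (7) holds with $\lambda=\kappa\sin(\rho/2)$.

(iv) *Approximating all rotations.* Label the coordinates so that the two entries in (7) are $v_2$ and $v_3$. Then $v$ is within $2\rho$ of $\pm d_1$. For $i=2,3$, the map $(s_vs_i)^2$ rotates the plane of $v$ and $d_i$ by an angle of size $4\arcsin v_i\in[4\lambda,2\pi\rho]$. This plane is within $O(\rho)$ of the $(1,i)$ plane. Hence the first $O(1/\lambda)$ powers of the map approximate every rotation of the $(1,i)$ plane within $C_1\rho$, where $C_1$ does not depend on $\rho$.

By Euler's decomposition, every rotation is a product of three rotations of the $(1,2)$ and $(1,3)$ planes. Fix $\rho$ so that $3C_1\rho\le\varepsilon_0$. The rotations of cost $O(1/\eta)$ are then $\varepsilon_0$-dense, and they are closed under inversion.

By the Solovay–Kitaev theorem, a rotation carrying one point of (5) to the other is within $\nu/(2L)$ of a rotation of cost $O(\eta^{-1}\log^4(4L/\nu))$. By (6),
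$$\nu\le O\!\left(\eta^{-1}\log^4(4L/\nu)\right)\Delta+\nu/2,$$
which proves the theorem. ∎

Given $n$ independent observations, let $\widehat\Delta_j$ be the supremum of $|\widehat J_c(r+cx_j)-\widehat J_c(r-cx_j)|$. Here $\widehat J_c$ uses the empirical law, $r$ ranges over linear combinations of the sample residuals, and $r+cx_j$ has sample second moment at most $L^2$.

**Corollary 2** *Assume (A1) for $J_c$, and that $E\exp\{(t^T\mathbf z)^2/\Lambda^2\}\le2$ for all unit $t$. Suppose that, in the model and in all its successive residual models, every non-exogenous variable receives a basic edge satisfying (5) for which the above distance is at least $\eta>0$. Then minimizing $\widehat\Delta_j$ in Step 2(a) returns a causal order with probability at least $1-\delta$ whenever*
$$n\ge C_\Lambda\,\frac{L^2\log^8(4L/\nu)}{\nu^2\eta^2}\,\{p+\log(1/\delta)\}.$$

**Proof** Let $\widehat\Sigma$ and $\hat\phi$ be the empirical second-moment matrix and characteristic function of $\mathbf z$, and let $\phi$ be its true characteristic function. Put $\varepsilon=C'_\Lambda\sqrt{\{p+\log(1/\delta)\}/n}$. With probability at least $1-\delta$,
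$$\|\widehat\Sigma-\mathbf I\|\le\varepsilon,\qquad\sup_{|t|\le2L}|\hat\phi(t)-\phi(t)|\le L\varepsilon.$$
The first bound is sub-Gaussian covariance estimation [16, Theorem 4.6.1]. For the second, symmetrization and contraction [16] bound the expected supremum by $O(L\sqrt{p/n})$, and the bounded differences inequality controls the deviation.

Suppose that the choices in $K$ have been correct, and let $U$ be the set of remaining indices. The variables $\mathbf x_K$ and $\mathbf z_K$ have the same span. For $t\in\mathbb R^U$, the sample residual of $t^T\mathbf z_U$ on them is $(Ht)^T\mathbf z$, where
$$Ht=\left(-\widehat\Sigma_{KK}^{-1}\widehat\Sigma_{KU}\,t,\ t\right).$$
Thus $|Ht-(0,t)|=O(\varepsilon)|t|$, and $\Omega=H^T\widehat\Sigma H$ satisfies $\|\Omega-\mathbf I\|=O(\varepsilon)$. If $u$ is the loading vector of variable $j$ in the residual model, then
$$\widehat\Delta_j=\sup_{t^T\Omega t\le L^2}\left|\,|\hat\phi(Ht)|-|\hat\phi(H\hat st)|\,\right|,\qquad \hat s=\mathbf I-\frac{2uu^T\Omega}{u^T\Omega u}.$$
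Since $\|\hat s-s_u\|=O(\varepsilon)$ and $F$ is $1$-Lipschitz, $\widehat\Delta_j$ is within $O(L\varepsilon)$ of its population value. That value is zero for exogenous variables and is bounded below by Theorem 3 for the others. For large enough $C_\Lambda$, the next choice is therefore correct. ∎

We do not claim that $\widehat\Delta_j$ can be computed in polynomial time.

## 5 Sharpness of the assumptions

All our counterexamples come from one construction.

**Lemma 5** *Let $W$ be a finite group of orthogonal matrices containing $-\mathbf I$. Fix finitely many planes through the origin and finitely many unit vectors $v$. There is a random vector $\mathbf z$ with a density, zero mean and identity covariance such that:*

*(i) its law is $W$-invariant;*

*(ii) its characteristic function is not radial on any of the planes;*

*(iii) $E[v^T\mathbf z\mid\mathbf z-vv^T\mathbf z]=0$ for each of the vectors $v$.* □

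**Proof** Choose a unit vector in each plane, and let $X$ be the union of their $W$-orbits. Let $\chi\ge0$ be a smooth radial function with $\chi(0)>0$, supported in a small closed ball. Put $q(t)=\sum_{y\in X}\chi(t-y)$. Take the ball so small that its translates by $X$ avoid the origin, do not cover the unit circle of any of the planes, and meet a hyperplane $v^\perp$ only if their center lies on it.

The inverse Fourier transform $\check q$ is real, $W$-invariant and rapidly decreasing. All its moments vanish because $q=0$ near the origin. Let $f_0$ be the spherical Student density with five degrees of freedom and identity covariance, and let $\phi_0$ be its characteristic function. Since $f_0$ is positive with polynomial tails, $f_0+\epsilon\check q$ is a density for small $\epsilon>0$. Its characteristic function $\phi=\phi_0+\epsilon q$ gives (i) and (ii).

Near $v^\perp$, each term of $\phi$ either vanishes or is symmetric about $v^\perp$. Hence the derivative of $\phi$ in the direction $v$ is zero on $v^\perp$. This says that $E[v^T\mathbf z\exp(\mathrm it^T\mathbf z)]=0$ for all $t\perp v$, which is (iii). ∎

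Call an error law *admissible* if it is sign-symmetric and has no elliptical pair.

**Proposition 1** *Fix $\mathbf B$ and the error variances.*

*(i) If the loading vector of $x_j$ has a pattern in (3), some admissible law makes $x_j$ reflective.*

*(ii) If the standardized strength of a basic edge is the tangent of a rational angle, there is an admissible law under which $\mathbf x$ also follows a model with admissible errors and with that edge reversed.*

*(iii) The whole order can be reversed in the same sense in the two models*
$$\begin{aligned}&x_1=z_1,&&x_2=\sqrt2z_1+z_2,&&x_3=z_1+\sqrt2z_2+z_3,\\&x_1=z_1,&&x_2=\tau^{-1}z_1+z_2,&&x_3=\tau^{-1}z_1+\tau z_2+z_3.\end{aligned}$$
□

**Proof** (i) For the first pattern, $s_u$ and the two sign changes generate a finite dihedral group. The other patterns belong to the unit root systems of finite reflection groups [17]. These systems consist of the vectors $\pm d_i$ together with

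- $\frac12(\pm1,\pm\sqrt2,\pm1)$ and $\frac1{\sqrt2}(\pm1,0,\pm1)$, for the group $B_3$;
- the cyclic permutations of $\frac12(\pm\tau^{-1},\pm\tau,\pm1)$, for $H_3$;
- $\frac12(\pm1,\pm1,\pm1,\pm1)$, for $D_4$.

Thus $s_u,s_1,\dots,s_p$ generate a finite group. Apply Lemma 5 with the coordinate planes.

For (ii) and (iii), note that successive regression in any order gives a model (1) with standardized errors $O\mathbf z$. The rows of the orthogonal matrix $O$ arise by Gram–Schmidt orthogonalization of the loading vectors. Suppose the reflections in these rows and $s_1,\dots,s_p$ generate a finite group. Then Lemma 5, applied with the coordinate planes of both bases, makes both $\mathbf z$ and $O\mathbf z$ admissible.

(ii) Since $k\to j$ is basic, there is a causal order that begins with the other ancestors of $j$ and continues with $k,j$. Exchanging $k$ and $j$ reverses the edge. Up to order and signs of its rows, $O$ is then a rotation of the $(k,j)$ plane by a rational angle, so the group is finite.

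(iii) For the order $3,2,1$, the rows of $O$ are, up to signs,
$$\tfrac12(1,\sqrt2,1),\quad\tfrac1{\sqrt2}(1,0,-1),\quad\tfrac12(1,-\sqrt2,1)$$
in the first model, and
$$\tfrac12(\tau^{-1},\tau,1),\quad\tfrac12(1,\tau^{-1},-\tau),\quad\tfrac12(\tau,-1,\tau^{-1})$$
in the second. These are roots of $B_3$ and $H_3$ respectively. ∎

By (i), the list (3) is exact. By (ii), no method can dispense with the condition on tangents. The basic edges in (iii) have strengths $\sqrt2$ and $\tau^{\pm1}$. These are not tangents of rational angles $\theta$, since $2\cos2\theta$ would be $-2/3$ or $\pm2/\sqrt5$, and neither is an algebraic integer. Thus excluding the tangents alone is not enough for any method.

The mean independence assumed in [4] is weaker than sign symmetry of the errors. The next result shows what remains of Theorem 1 under it. Non-ellipticity yields Assumption 3.12 of [4] for almost every $\mathbf B$ when the tails are light, but no exceptional set can serve all error laws.

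**Proposition 2** *(i) Fix a graph and an error law whose moment generating function is finite near zero, such that no basic edge joins an elliptical pair. For almost all connection strengths, no non-exogenous variable of the model or of its successive residual models satisfies $E[\mathbf r^{(j)}\mid x_j]=0$.*

*(ii) For every $\mathbf B$ and all error variances, there is an error law under which each of the $p!$ orders gives a model with mean independent errors and no elliptical pair.* □

**Proof** (i) Fix one of the finitely many residual models and a basic edge $k\to j$ in it. Write $x_j=\bar u^T\mathbf z$. The variable $\bar u_jz_k-\bar u_kz_j$ lies in the span of the residuals. Hence $E[\mathbf r^{(j)}\mid x_j]=0$ implies
$$P_m:=E[(\bar u_jz_k-\bar u_kz_j)\,x_j^m]=0\qquad\text{for all }m.$$
Each $P_m$ is a polynomial in the connection strengths. Suppose that all of them vanish identically, and set every strength except $b_{jk}$ to zero. We find that every moment of $z_j\cos\psi+z_k\sin\psi$ has derivative zero in $\psi$. The moments determine these laws, so the pair is elliptical, a contradiction. Thus some $P_m$ is a non-zero polynomial, and its zero set has measure zero.

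(ii) Apply Lemma 5 with $W=\{\pm\mathbf I\}$, the rows of all $p!$ matrices $O$, and the planes spanned by pairs of rows of each $O$. ∎

## 6 Application to heteroscedastic errors

The scale of an error may depend on the values of its parents, including their signs. Then (A1) can fail. Number the variables in a causal order, unknown to the method, and assume only:

**(A1′)** For each $i$, $F(t_1,\dots,t_i,0,\dots,0)$ is even in $t_i$.

**(A2′)** For every edge $k\to j$, $F$ is not radial on the $(k,j)$ plane.

For $J_c$, (A1′) holds whenever each $e_i$ is conditionally symmetric about zero given $x_1,\dots,x_{i-1}$. The conditional law may otherwise depend on these variables in any way.

We now build the order from its end. Let $q_j$ be the residual of $x_j$ on all other variables. Call $x_j$ *terminal* if $J(y+cq_j)=J(y-cq_j)$ for all real $c$ and all linear combinations $y$ of the other variables.

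**Theorem 4** *Assume the model (1), (A1′) and (A2′). Suppose that, for every edge $j\to l$ and every set $C$ of children of $j$ preceding $l$, the number*
$$\beta_{lj}\Big/\Big(1+\sum_{i\in C}\beta_{ij}^2\Big)^{1/2}\tag{8}$$
*is not the tangent of a rational angle. Then a terminal variable exists, and no terminal variable has a child. Deleting a terminal variable $p-1$ times yields a causal order in reverse.* □

**Proof** Put $v=d_j-\sum_l(b_{lj}\sigma_j/\sigma_l)\,d_l$. Then
$$\mathrm{cov}(\mathbf x,v^T\mathbf z)=\sigma_j\mathbf A(\mathbf I-\mathbf B)d_j=\sigma_jd_j,$$
so $v^T\mathbf z$ is proportional to $q_j$. Thus $x_j$ is terminal if and only if $F\circ s_v=F$. By (A1′), $x_p$ is terminal.

Suppose that a terminal $x_j$ has children $l_1<\dots<l_m$ with $m\ge1$. Let $V_i$ be the span of $d_j,d_{l_1},\dots,d_{l_i}$, and let $v^{(i)}$ be the projection of $v$ on $V_i$. The restriction of $F$ to $V_m$ is invariant under $s_{v^{(m)}}$.

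Assume that its restriction to $V_i$ is invariant under $s_{v^{(i)}}$. By (A1′), it is also invariant under $s_{l_i}$. The cotangent of the angle between $v^{(i)}$ and $d_{l_i}$ is, up to sign, a number of the form (8), so this angle is irrational. As in step (i) of the proof of Lemma 1, the restriction is invariant under the reflection in every non-zero vector of their plane. This plane contains $v^{(i-1)}$, so the invariance passes to $V_{i-1}$.

At $i=1$, the plane is $V_1$ itself. Hence $F$ is radial on $V_1$, which contradicts (A2′).

Finally, deleting a childless $x_j$ leaves the other equations unchanged and restricts $F$ to $t_j=0$. All the assumptions are preserved. ∎

## 7 Conclusion

We showed that a causal ordering can be found in $p-1$ steps without independent errors. Sign symmetry and non-ellipticity are enough, apart from explicit resonant strengths, and the loading vectors that can deceive the test are exactly those in (3). The margin of the test has a lower bound that does not depend on the dimension, and a similar method handles conditionally symmetric heteroscedastic errors. Two questions remain open. We have not determined which models containing one of the six additional strengths are identifiable by other means, and our sample size bound uses a statistic for which we have no efficient algorithm.
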